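# The Price of a Data-Driven Pilot Bandwidth: Exact Comparisons of the Bootstrap with Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Keywords:** admissibility, bootstrap bandwidth choice, cross-validation, $h$-dependent pilot bandwidth, U-statistic

**AMS:** 62G07, 62C15

## Abstract

At a fixed bandwidth $h$, the no-diagonal smoothed bootstrap with its optimal pilot bandwidth can estimate the MISE criterion better than cross-validation. We ask what remains of this advantage when the pilot is chosen from the data. We consider kernels $K$ whose Fourier transform is integrable and takes values in $[0,1]$, such as the Gaussian kernel. Our main inequality holds for every sample size $n\ge2$: an estimator of the criterion whose mean square error never exceeds that of cross-validation by more than $\varepsilon$ is never biased upwards by more than $\sqrt\varepsilon$.

Under mild further conditions on the kernels, a pilot rule that is never worse than cross-validation can therefore gain only an exponentially small amount at any given density. Moreover, at a density where the optimal pilot gains order $n^{-2}$, any rule that estimates it consistently loses asymptotically at least that gain elsewhere, and this bound is attained. We also show that the cross-validation score is admissible if and only if $(n-1)K*K\le 2nK$. If the Fourier transform decreases on $[0,\infty)$, the cross-validation choice between any two bandwidths is admissible.

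## 1. Introduction

Smoothed bootstrap criteria for bandwidth selection involve a pilot bandwidth $g$, and their no-diagonal version reduces to cross-validation when $g=0$ (Hall, Marron and Park, 1992). Chacón (n.d.) treats the value of the criterion at each *fixed* $h$ as an estimation problem and studies the pilot $g_{0n}(h)$ with the smallest mean square error; see also Chacón, Montanero and Nogales (2008). When a certain constant $C_{\sigma2}$ is negative, this pilot is positive and improves on cross-validation.

However, $g_{0n}(h)$ depends on the unknown density. Can a pilot chosen from the data keep the improvement without doing worse than cross-validation at other densities? For the kernels considered here the answer is essentially no, and we find the exact asymptotic price of estimating $g_{0n}(h)$. Loader (1999) argued that plug-in methods pay for their stability by oversmoothing in difficult problems. Our inequalities are a finite-sample counterpart of that observation.

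The closest earlier work is in decision theory. Hodges and Lehmann (1951) and Karlin (1958) prove admissibility in one-parameter exponential families through differential inequalities for the bias. Levit (1980) develops a second-order theory, and Brown and Low (1996) bound the cost of doing unusually well at one parameter value. In nonparametric models, Meeden, Ghosh and Vardeman (1985) construct admissible estimators by stepwise Bayes arguments, and Yu and Govindarajulu (1995) treat the Mann–Whitney statistic under weighted losses. To our knowledge, none of these results covers the cross-validation score.

The obstacle is that the exponential family generated by a quadratic statistic does not consist of i.i.d. models. We use the classical Hubbard–Stratonovich identity (Hubbard, 1959) to write half of this family as *mixtures* of i.i.d. models. That half controls bias in precisely the direction produced by pilot smoothing.

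## 2. Data-driven pilot bandwidths

Let $X_1,\dots,X_n$, $n\ge2$, be a sample from a density $f$. A kernel is an integrable symmetric function with integral one. We write $K_h(x)=K(x/h)/h$, $R(K)=\int K^2$, and $\varphi_K$ for the Fourier transform of $K$. Up to a term not depending on $h$, the mean integrated squared error (MISE) of the kernel density estimator is

$$M(h)=\frac{R(K)}{nh}+\int(\tilde K_h*f)f,\qquad \tilde K=\tfrac{n-1}{n}K*K-2K .$$

Given a pilot kernel $L$, put $\bar L=L*L$. The no-diagonal bootstrap estimator of $M(h)$ is

$$M^*_{g}(h)=\frac{R(K)}{nh}+T_g,\qquad T_g=\frac1{n(n-1)}\sum_{i\ne j}(\tilde K_h*\bar L_g)(X_i-X_j).$$

We include the limits $g=0$, which gives the cross-validation score $\mathrm{CV}(h)$, and $g=\infty$, for which $T_\infty=0$. For nonrandom $g$, let $\mathrm{MSE}(h,g)$ be the mean square error of $M_g^*(h)$, and let $g_{0n}(h)$ minimize it. A *pilot rule* is any statistic $\hat g$ with values in $[0,\infty]$. It may depend on $n$ and $h$ in any way.

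Our basic condition is:

**(K1)** $K$ is a continuous kernel, $\varphi_K$ is integrable, and $0\le\varphi_K\le1$.

It holds for the Gaussian, Laplace, logistic and Cauchy kernels, and for the Gaussian-based kernels of higher order. It excludes the Epanechnikov kernel.

Let $\mathcal W$ be the class of nonzero functions $w(x)=(2\pi)^{-1}\int\varphi_w(t)\cos(tx)\,dt$ with $\varphi_w$ even, nonnegative and integrable. Such a $w$ is continuous, positive definite and vanishes at infinity, and $|w|\le w(0)$. Define

$$\theta(f)=\int(w*f)f\ \ge0,\qquad V=\binom n2^{-1}\sum_{i<j}w(X_i-X_j).$$

Under (K1) the function $w=-\tilde K_h$ belongs to $\mathcal W$, because

$$\varphi_K(ht)\le\varphi_w(t)\le2\varphi_K(ht).$$

For this $w$ we have $M(h)=R(K)/(nh)-\theta(f)$ and $\mathrm{CV}(h)=R(K)/(nh)-V$. Estimating $M(h)$ is thus the same as estimating $\theta(f)$.

For an estimator $\delta$ of $\theta(f)$, put $\Delta=V-\delta$. Its *excess* mean square error is

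$$\mathcal E_f(\delta)=\mathbb E_f\{\delta-\theta(f)\}^2-\operatorname{Var}_fV=\mathbb E_f\Delta^2-2\operatorname{Cov}_f(\Delta,V).\tag{1}$$

We call $-\mathcal E_f(\delta)$ the *gain* at $f$, and write $\bar{\mathcal E}(\delta)=\sup_f\mathcal E_f(\delta)$. The estimator is *safe* if $\bar{\mathcal E}(\delta)\le0$. The same terms apply to a pilot rule through $\delta=-T_{\hat g}$, in which case $\Delta=M^*_{\hat g}(h)-\mathrm{CV}(h)$.

The supremum is over all densities, but it is unchanged if we keep only infinitely differentiable densities with compact support. Indeed, every density is an almost everywhere limit of these, and Fatou's lemma applies. The losses found below are therefore not caused by lack of smoothness.

## 3. Exact error inequalities

The results of this section hold for every $n\ge2$ and for arbitrary estimators. The first shows that a bias in one direction cannot be paid for everywhere by a reduction in variance.

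**Theorem 1.** *Let $w\in\mathcal W$ and suppose that $\bar{\mathcal E}(\delta)=\varepsilon<\infty$. Then $\varepsilon\ge0$ and*

$$\mathbb E_f\delta\ge\theta(f)-\sqrt\varepsilon\qquad\text{for every density } f.$$

*In particular, under (K1), an estimator of $M(h)$ with maximum excess $\varepsilon$ has bias at most $\sqrt\varepsilon$ at every density.*

The estimator $\delta=V-\sqrt\varepsilon$ gives equality. Next we determine when no improvement of any kind is possible.

**Theorem 2.** *Let $w\in\mathcal W$. Under squared error loss, $V$ is admissible for $\theta(f)$ over the class of all densities if and only if $w\ge0$. In particular, under (K1), $\mathrm{CV}(h)$ is admissible for $M(h)$ if and only if*

$$(n-1)\,K*K\le2n\,K.\tag{2}$$

Condition (2) is the inequality $u\ge u*u$ of Carlen, Jauslin, Lieb and Loss (2021), with $u=(n-1)K/(2n)$. The Cauchy kernel satisfies it for every $n$. If $\int x^2|K|<\infty$, it fails for all large $n$, since otherwise $2K-K*K$ would be a probability density with zero second moment.

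For the Gaussian kernel, (2) always fails. Cross-validation is then dominated by the rule that takes $\hat g=\infty$ if $V<0$ and $\hat g=0$ otherwise. Section 4 shows how little such rules can gain.

The following result concerns the selection itself and does not need (2). It is analogous to the admissibility of convex acceptance regions in exponential families (Stein, 1956).

**Theorem 3.** *Assume (K1) and that $\varphi_K$ is nonincreasing on $[0,\infty)$. Fix $0<h_1<h_2$, and let $H_{\rm CV}$ minimize $\mathrm{CV}$ over $\{h_1,h_2\}$. Let $H$ be any selector with values in $\{h_1,h_2\}$, possibly randomized. If*

$$\mathbb E_fM(H)\le\mathbb E_fM(H_{\rm CV})\qquad\text{for every density } f,$$

*then equality holds for every $f$.*

## 4. Asymptotics

From now on $w=-\tilde K_h$, except where a proof says otherwise. We add a condition involving the pilot kernel:

**(K2)** $L$ is a kernel with $|\varphi_L|\le1$ and $1-\varphi_L(u)^2\sim a|u|^l$ as $u\to0$, for some $a,l>0$. Also, $\int|t|^l\varphi_K(t)\,dt<\infty$.

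For Gaussian $K$, it holds with $l=2$ whenever $L$ is a symmetric density with finite variance. Put

$$w_0=(2K-K*K)_h,\qquad w_1(x)=\frac a{2\pi}\int|t|^l\varphi_{w_0}(t)\cos(tx)\,dt.$$

With $X\sim f$, the constants in the expansion of $\mathrm{MSE}(h,g)$ are

$$C_\mu=\int(w_1*f)f>0,\qquad C_{\sigma1}=4\operatorname{Var}(w_0*f)(X),$$

$$C_{\sigma2}=-8\operatorname{Cov}\{(w_0*f)(X),(w_1*f)(X)\}.$$

Let $\Gamma_n(\varepsilon)$ be the supremum of the gain at $f$ over all pilot rules with maximum excess at most $\varepsilon$. The next result describes the trade-off between gain and worst-case loss.

**Theorem 4.** *Assume (K1) and (K2), and let $f$ be any density.*

*i) For each $\bar h>0$ there is a constant $C=C(f,K,L,\bar h)$ such that, whenever $h\le\bar h$ and $nh^{l+1}\ge C$,*

$$\Gamma_n(0)\le32\,K(0)^2h^{-2}e^{-n/200}.$$

*ii) Fix $h$ with $C_{\sigma1}>0$ and put $\sigma_n^2=\mathrm{MSE}(h,0)$. If $n\varepsilon_n\to0$ and $\log(1/\varepsilon_n)=o(n)$, then*

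$$\sqrt{2/\pi}\le\liminf_n\frac{\Gamma_n(\varepsilon_n)}{\sigma_n\sqrt{\varepsilon_n}}\le\limsup_n\frac{\Gamma_n(\varepsilon_n)}{\sigma_n\sqrt{\varepsilon_n}}\le\frac2{\sqrt e}.$$

For $l=2$, part i) includes the usual bandwidths of order $n^{-1/5}$. We now turn to rules that aim at the optimal pilot.

**Theorem 5.** *Assume (K1) and (K2). Fix $h$ and a density $f$ with $C_{\sigma2}<0$. The gain of the optimal pilot satisfies*

$$G_n:=\mathrm{MSE}(h,0)-\mathrm{MSE}(h,g_{0n}(h))\sim\frac{C_{\sigma2}^2}{4C_\mu^2n^2}.$$

*i) If $\hat g_n$ are pilot rules with $\hat g_n/g_{0n}(h)\to1$ in probability under $f$, then*

$$\liminf_n\ \bar{\mathcal E}(\hat g_n)/G_n\ge1 .$$

*ii) There are such rules, designed for the given $f$, with $\bar{\mathcal E}(\hat g_n)\sim G_n$ and with gain at $f$ at least $\{1+o(1)\}G_n$.*

Thus, whatever the optimal pilot gains at $f$, a consistent estimator of it must lose somewhere else. The hypothesis $C_{\sigma2}<0$ holds for every $h$ when $f$ is normal. To see this, write $w_0*f$ and $w_1*f$ as positive mixtures of cosines, and note that for standard normal $X$,

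$$\operatorname{Cov}(\cos sX,\cos tX)=e^{-(s^2+t^2)/2}(\cosh st-1)>0\qquad(st\neq0).$$

These results concern one bandwidth, or one pair, at a time. They do not cover losses summed over several bandwidths. Nor do they contradict the fast rates of bootstrap selectors at a fixed smooth density.

## 5. Proofs

We write $\bar V=V-\theta(f)$, so that $|\bar V|\le2w(0)$, and $S_m=\sum_{i<j\le m}w(X_i-X_j)$. Two standard facts on U-statistics will be used (Hoeffding, 1948, 1963):

$$\operatorname{Var}_fV=\frac{4(n-2)}{n(n-1)}\operatorname{Var}_f(w*f)(X_1)+\frac{2}{n(n-1)}\operatorname{Var}_fw(X_1-X_2),\tag{3}$$

$$\mathbb E_fe^{t\bar V}\le\exp\{t^2w(0)^2/(2\lfloor n/2\rfloor)\},\qquad t\in\mathbb R.\tag{4}$$

Formula (3) is valid for every bounded even $w$.

**Lemma 1.** *Let $w\in\mathcal W$. Suppose that $q=q(X_1,\dots,X_m)$ is integrable with $\mathbb E_fq\ge0$ under every density. Then $\mathbb E_f[qe^{\tau S_m}]\ge0$ for every density $f$ and every $\tau\ge0$.*

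*Proof.* Let $\xi$ be a measurable centered Gaussian process with covariance $w(x-y)$. Then

$$\mathbb E\prod_{i=1}^me^{\sqrt\tau\xi(x_i)}=\exp\Big\{\tfrac12\tau mw(0)+\tau\sum_{i<j}w(x_i-x_j)\Big\}.$$

Almost surely $N=\int fe^{\sqrt\tau\xi}$ is positive and finite, so $f_\xi=fe^{\sqrt\tau\xi}/N$ is a density. Since $S_m$ is bounded, Fubini's theorem gives

$$\mathbb E_f[qe^{\tau S_m}]=e^{-\tau mw(0)/2}\,\mathbb E\big[N^m\,\mathbb E_{f_\xi}q\big]\ge0.\qquad\square$$

**Lemma 2.** *Let $w\in\mathcal W$ and $\sup_f\mathbb E_f|q|<\infty$. If $\mathbb E_{f_j}q\to B:=\sup_f\mathbb E_fq$, then $\limsup_j\operatorname{Cov}_{f_j}(q,V)\le0$.*

*Proof.* Apply Lemma 1 to $B-q$ and expand the exponential. For $0<\tau\le1$,

$$0\le\mathbb E_f[(B-q)e^{\tau\bar V}]\le B-\mathbb E_fq-\tau\operatorname{Cov}_f(q,V)+C\tau^2,$$

where $C$ does not depend on $f$ or $\tau$. Take $f=f_j$, let $j\to\infty$, divide by $\tau$, and let $\tau\to0$. $\square$

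**Proof of Theorem 1.** By (1), $\mathbb E_f\Delta^2-4w(0)(\mathbb E_f\Delta^2)^{1/2}\le\varepsilon$, so $\sup_f\mathbb E_f\Delta^2<\infty$. Choose $f_j$ with $\mathbb E_{f_j}\Delta\to B=\sup_f\mathbb E_f\Delta$. Again by (1),

$$\varepsilon\ge(\mathbb E_{f_j}\Delta)^2-2\operatorname{Cov}_{f_j}(\Delta,V).$$

Lemma 2 now gives $\varepsilon\ge B^2$. $\square$

**Proof of Theorem 2.** Suppose first that $w(x_0)<0$. Then $V<0$ on a nonempty open set of samples, namely those with $X_1-X_2$ near $x_0$ and all other distances large. Since $\theta(f)\ge0$, the estimator $\max(V,0)$ is safe, and it is strictly better at every positive density.

Now let $w\ge0$ and let $\delta$ be safe. We show that $\delta=V$ almost everywhere. The argument is an induction in the spirit of the stepwise Bayes method.

*Reduction.* Truncate $\delta$ to $[-2w(0),2w(0)]$ and then average over permutations of the sample. Both operations preserve safety. If the result equals $V$ almost everywhere, then the averaging changed nothing, since otherwise it would have strictly reduced the risk at positive densities. The truncation then changed nothing either, because $|V|\le w(0)$. We may therefore assume that $\Delta$ is bounded and symmetric. By Theorem 1 and (1), for every $f$,

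$$\mathbb E_f\Delta\le0,\qquad\mathbb E_f[\Delta^2-2\Delta\{V-\theta(f)\}]\le0.\tag{5}$$

*Diffuse contamination.* Let $u_j$ be the uniform density on $[0,j]$. For $0\le m\le n$ define

$$\Delta_{m,j}(x_1,\dots,x_m)=\int\Delta(x_1,\dots,x_n)\prod_{i>m}u_j(x_i)\,dx_i .$$

Along a subsequence, $\Delta_{m,j}$ converges weak-$*$ in $L^\infty(\mathbb R^m)$ to some $\Delta_m$, for every $m$. Note that $\Delta_0$ is a constant and $\Delta_n=\Delta$.

Take any density $f$ and $0<p<1$. Apply (5) to $pf+(1-p)u_j$, conditioning on which observations come from $f$. Because $w$ vanishes at infinity, $\sup_x(|w|*u_j)(x)\to0$. Hence the terms of $V$ that involve an observation from $u_j$ tend to zero in mean, and $\theta(pf+(1-p)u_j)\to p^2\theta(f)$.

Put $V_m=\binom n2^{-1}S_m$ and $\pi_m=\binom nmp^m(1-p)^{n-m}$. Jensen's inequality and weak lower semicontinuity of the $L^2$ norm give

$$\sum_m\pi_m\mathbb E_f\Delta_m\le0,\qquad\sum_m\pi_m\mathbb E_f\big[\Delta_m^2-2\Delta_m\{V_m-p^2\theta(f)\}\big]\le0.\tag{6}$$

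*Induction.* Suppose that $\Delta_r=0$ almost everywhere for all $r<m$. Divide (6) by $\pi_m$ and let $p\to0$. For every density $f$,

$$\mathbb E_f\Delta_m\le0,\qquad\mathbb E_f[\Delta_m^2-2\Delta_mV_m]\le0 .$$

Apply Lemma 1 to both inequalities. Since $V_m\ge0$, the function $\phi(\tau)=\mathbb E_f[\Delta_me^{\tau V_m}]$ satisfies, for all $\tau\ge0$,

$$\phi(\tau)\le0,\qquad2\phi'(\tau)\ge\mathbb E_f[\Delta_m^2e^{\tau V_m}]\ge\mathbb E_f\Delta_m^2 .$$

This is possible only if $\mathbb E_f\Delta_m^2=0$. Taking $f$ positive gives $\Delta_m=0$ almost everywhere. The case $m=n$ completes the proof. $\square$

**Proof of Theorem 3.** Here we take $w=\tilde K_{h_2}-\tilde K_{h_1}$. It belongs to $\mathcal W$ because $y\mapsto2y-\frac{n-1}ny^2$ is increasing on $[0,1]$. With $c=R(K)(h_1^{-1}-h_2^{-1})/n$,

$$M(h_2)-M(h_1)=\theta(f)-c,\qquad\mathrm{CV}(h_2)-\mathrm{CV}(h_1)=V-c.$$

Condition (K1) gives $R(K)\le K(0)$, and hence $0<c<w(0)$.

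Let $d$ be the conditional probability of $H=h_1$ given the sample, minus that of $H_{\rm CV}=h_1$. Then $d(V-c)\le0$, and the hypothesis reads

$$\{\theta(f)-c\}\,\mathbb E_fd\ge0\qquad\text{for every }f.\tag{7}$$

We claim that $\mathbb E_fd\ge0$ for every $f$. Suppose instead that $\inf_f\mathbb E_fd=-B<0$. Put $\eta=B/\{4w(0)\}$ and $q=\eta V-d$, and choose $f_j$ as in Lemma 2. Since $\sup_f\mathbb E_fq\ge B$, we have $\mathbb E_{f_j}d\le-B/2$ for large $j$. Also,

$$\operatorname{Cov}_{f_j}(q,V)=\eta\operatorname{Var}_{f_j}V+\mathbb E_{f_j}|d(V-c)|+\{\theta(f_j)-c\}\,\mathbb E_{f_j}d .$$

All three terms are nonnegative, so by Lemma 2 they tend to zero. Thus $\operatorname{Var}_{f_j}V\to0$ and $\theta(f_j)\to c$. By (3), $w(X_1-X_2)\to c$ in probability. As $0<c<w(0)$, there are $0<r_1<r_2$ with

$$\mathbb P_{f_j}(r_1<|X_1-X_2|<r_2)\to1.$$

Partition the line into intervals of length $r_1$, with probabilities $p_i$. By the Cauchy–Schwarz inequality,

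$$\mathbb P(|X_1-X_2|<r_2)\le(2\lceil r_2/r_1\rceil+1)\sum_ip_i^2\le(2\lceil r_2/r_1\rceil+1)\,\mathbb P(|X_1-X_2|\le r_1).$$

This contradiction proves the claim.

By the claim and (7), $\mathbb E_fd=0$ whenever $\theta(f)<c$. A uniform density $f_0$ on a long interval has $\theta(f_0)<c$. For any $f$, the polynomial $p\mapsto\mathbb E_{(1-p)f_0+pf}\,d$ therefore vanishes for small $p\ge0$, and so vanishes identically. Hence $\mathbb E_fd=0$, and the two risks agree. $\square$

We return to $w=-\tilde K_h$ and assume (K1) and (K2). Put $\mu=1-\varphi_L^2$ and $D_g=T_g-T_0$, and let $\varphi_n$ be the empirical characteristic function. Fourier inversion gives

$$D_g=\frac1{2\pi}\int\varphi_w(t)\mu(gt)\,\frac{n|\varphi_n(t)|^2-1}{n-1}\,dt .\tag{8}$$

In particular, $D_g$ is continuous in $g\in[0,\infty]$ and $|D_g|\le w(0)\le2K(0)/h$.

**Lemma 3.** *Given $f$ and $\bar h$, there are $c,C>0$ with the following property. If $h\le\bar h$ and $nh^{l+1}\ge C$, then with probability at least $1-e^{-n/200}$,*

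$$D_g\ge c\min(1,g)^l\qquad\text{for all }g\in[0,\infty].$$

*Also, $\mathbb E_fD_g\ge c\min(1,g)^l$ for all $g$.*

*Proof.* Choose $r$ with $\mathbb P_f(|X_1|\le r)\ge0.95$. By Hoeffding's inequality, at least $90\%$ of the sample lies in $[-r,r]$, except with probability at most $e^{-n/200}$.

Choose $0<t_0\le1/(2r)$ such that $\varphi_K\ge1/2$ on $[-\bar ht_0,\bar ht_0]$. On the above event,

$$|\varphi_n(t)|\ge0.9\cos(1/2)-0.1>1/2\qquad\text{for }|t|\le t_0.$$

By (8),

$$2\pi D_g\ge\frac18\int_{-t_0}^{t_0}\mu(gt)\,dt-\frac4n\int\varphi_K(ht)\mu(gt)\,dt .$$

The first integral, divided by $\min(1,g)^l$, is positive and continuous on $(0,\infty)$ and has positive limits at both ends. It is therefore bounded below by a positive constant.

Since $\mu(gt)\le C'\min(1,g)^l(1+|t|^l)$, the second integral is at most $C''\min(1,g)^lh^{-l-1}$. This proves the first assertion. For the second, use $2\pi\,\mathbb E_fD_g=\int\varphi_w(t)\mu(gt)|\varphi_f(t)|^2dt$ and $|\varphi_f|\ge1/2$ on $[-t_0,t_0]$. $\square$

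**Lemma 4.** *Let $\chi:\mathbb R\to[0,A]$ be nondecreasing. There is a pilot rule with $-T_{\hat g}=\max\{V-\chi(V),0\}$. For every density $f$ it satisfies*

$$\mathcal E_f(\hat g)\le A^2-2\operatorname{Cov}_f\{\chi(V),V\}\le A^2 .$$

*Proof.* As $g$ goes from $0$ to $\infty$, the quantity $-T_g$ moves continuously from $V$ to $0$. The required value lies between these two. Let $\hat g$ be the smallest $g$ attaining it, which is measurable by continuity.

Truncation at zero does not increase the error, because $\theta(f)\ge0$. So (1), applied to $V-\chi(V)$, gives the first inequality. The covariance is nonnegative because $\chi$ is nondecreasing. $\square$

**Proof of Theorem 4.** Write $\Delta_\pm$ for the positive and negative parts of $\Delta=D_{\hat g}$. By Lemma 3, every pilot rule satisfies

$$\Delta_-\le w(0),\qquad\mathbb P_f(\Delta_->0)\le e^{-n/200}.\tag{9}$$

i) For a safe rule, Theorem 1 gives $\mathbb E_f\Delta\le0$. Hence $\mathbb E_f|\Delta|\le2\mathbb E_f\Delta_-\le2w(0)e^{-n/200}$. By (1), the gain is at most

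$$4w(0)\,\mathbb E_f|\Delta|\le8w(0)^2e^{-n/200}\le32K(0)^2h^{-2}e^{-n/200}.$$

ii) We have $w=w_0+n^{-1}(K*K)_h$. By (3) and the central limit theorem for U-statistics, $n\sigma_n^2\to C_{\sigma1}$ and $Z=\bar V/\sigma_n$ is asymptotically standard normal. By (4), every exponential moment of $Z$ is bounded in $n$. Therefore $\mathbb E_fe^Z\to e^{1/2}$ and $\mathbb E_fZ_+\to(2\pi)^{-1/2}$.

Let a rule have maximum excess at most $\varepsilon_n$. By Theorem 1 we may apply Lemma 1 to $\sqrt{\varepsilon_n}-\Delta$, which yields $\mathbb E_f[\Delta e^Z]\le\sqrt{\varepsilon_n}\,\mathbb E_fe^Z$. The inequality $z\le e^{z-1}$ gives

$$\Delta Z\le\Delta e^{Z-1}+\Delta_-(e^{Z-1}+|Z|).$$

By (9) and the Cauchy–Schwarz inequality, the last term has expectation $O(e^{-n/400})=o(\sqrt{\varepsilon_n})$, uniformly over rules. The gain is therefore at most

$$2\sigma_n\mathbb E_f[\Delta Z]\le\{2e^{-1/2}+o(1)\}\,\sigma_n\sqrt{\varepsilon_n}.$$

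For the lower bound, apply Lemma 4 with $\chi(v)=\sqrt{\varepsilon_n}\,\mathbf 1\{v>\theta(f)\}$. The resulting rule has maximum excess at most $\varepsilon_n$. Its gain at $f$ is at least $2\sigma_n\sqrt{\varepsilon_n}\,\mathbb E_fZ_+-\varepsilon_n$, and $\varepsilon_n=o(\sigma_n\sqrt{\varepsilon_n})$. $\square$

**Proof of Theorem 5.** As $g\to0$ and $n\to\infty$, dominated convergence gives, uniformly on the line,

$$\tilde K_h*\bar L_g=-w+g^l\{w_1+o(1)\}.\tag{10}$$

Inserting this in (3), we obtain

$$\mathrm{MSE}(h,g)-\mathrm{MSE}(h,0)=\{C_\mu^2+o(1)\}g^{2l}+\{C_{\sigma2}+o(1)\}g^l/n .$$

Since $\mathrm{MSE}(h,g_{0n})\le\mathrm{MSE}(h,0)\to0$, the last assertion of Lemma 3 shows that $g_{0n}\to0$. Put $b=-C_{\sigma2}/(2C_\mu)>0$. Minimizing the expansion gives

$$ng_{0n}^l\to b/C_\mu,\qquad G_n\sim b^2/n^2.$$

The first limit is the one found by Chacón (n.d.). By (10) and the law of large numbers for U-statistics, we also have

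$$D_{\hat g_n}=\hat g_n^{\,l}\{C_\mu+o_P(1)\}\qquad\text{whenever }\hat g_n\to0\text{ in probability}.\tag{11}$$

i) By (11), $n\Delta\to b$ in probability, and by (9), $n\mathbb E_f\Delta_-\to0$. Fatou's lemma gives $\liminf n\mathbb E_f\Delta\ge b$. Theorem 1 then yields $\liminf n^2\bar{\mathcal E}(\hat g_n)\ge b^2$.

ii) Note that $C_{\sigma2}\ne0$ implies $C_{\sigma1}>0$. Let $\rho_n(z)$ denote $z$ truncated to $[-n^{-1/4},n^{-1/4}]$, and put

$$\chi_n(v)=\frac1n\Big\{b+\frac{b^2}{C_{\sigma1}}\,\rho_n(v-\theta(f))\Big\}.$$

For large $n$ this function is positive and nondecreasing, and $n\chi_n\to b$ uniformly. The rule $\hat g_n$ of Lemma 4 therefore has maximum excess at most $\{b^2+o(1)\}/n^2$.

By (3) and (4), $\mathbb E_f[\bar V\rho_n(\bar V)]\sim C_{\sigma1}/n$. Hence $\operatorname{Cov}_f\{\chi_n(V),V\}\sim b^2/n^2$, and Lemma 4 shows that the gain at $f$ is at least $\{b^2+o(1)\}/n^2$.

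Finally, $V\to\int(w_0*f)f>0$ in probability. So, with probability tending to one, $D_{\hat g_n}=\chi_n(V)=\{b+o(1)\}/n$. Lemma 3 gives $\hat g_n\to0$ in probability, and (11) gives $\hat g_n/g_{0n}\to1$ in probability. Together with part i), this proves $\bar{\mathcal E}(\hat g_n)\sim G_n$. $\square$
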